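# Convergence of Gibbs Sampling on Voting Programs Without Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

The semantics of a rule in the DeepDive system affects how long inference takes. Shin et al. quantified this for voting programs with $n$ variables: Gibbs sampling converges in $\Theta(n\log n)$ steps under the Logical and Ratio semantics, and in $2^{\Theta(n)}$ steps in the worst case under the Linear semantics. We give a simpler proof of this result. We read the sampler's output in the order in which the variables were last updated, and apply the chain rule for relative entropy. All three upper bounds then follow from one lemma, and the $O(n\log n)$ bound comes down to the convergence of $\sum 1/k^2$. The proof uses no coupling, burn-in phase, or exponential tail bound, and it needs no assumption on the sizes of the two sides of the vote. We also prove the matching lower bounds for every error level below 1.

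## 1. Introduction

DeepDive [1] builds a knowledge base by turning weighted rules into a factor graph and running Gibbs sampling on it. When $k$ facts support a conclusion, the programmer can count their support as $k$ (Linear), as $\log(1+k)$ (Ratio), or as $\mathbf 1_{k>0}$ (Logical). The main theorem of Shin et al. [1, Proposition A.2] determines how this choice affects convergence on *voting programs*, in which Up and Down voters argue about one fact $Q$. This paper presents a short, self-contained proof of that theorem.

**Upper Bounds.** The $O(n\log n)$ proof in [1] couples two samplers over two coupon-collector phases. The first phase builds up linearly many true votes on each side. Hoeffding's inequality keeps these counts large in both samplers throughout the second phase. Conditionally on four such events, a Taylor estimate bounds the chance that all variables agree. The argument assumes that each side has $\Omega(n)$ voters, and the Linear semantics needs a separate analysis.

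We follow one sampler for one phase, and reveal its final values in order of last update. Once $k$ true votes have been revealed on a side, the log-odds of the next voter on that side are determined to within $O(1/(k+1))$, whatever else the sampler did. That voter therefore costs $O(1/(k+1)^2)$ in relative entropy. Each value of $k$ lasts for $O(1)$ voters on average, so the total cost is bounded. Small counts are just the first terms of a convergent series, and we never have to rule them out. This is what removes the burn-in, the tail bounds, and the size assumption.

**Lower Bounds.** The $\Omega(n\log n)$ argument in [1] asserts that convergence requires every variable to be sampled. This is not true in general. With all weights zero, the sampler is the lazy walk on the hypercube, which converges in $\frac12 n\log n+O(n)$ steps, when about $\sqrt n$ variables are still untouched [7]. We derive a complete proof from the lemmas used for the upper bound. For the Linear semantics, we replace the concentration argument of [1] with one partition-function calculation.

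**Outline.** Section 2 defines the model, Section 3 states the theorem, and Section 4 proves it.

### Related Work

**Voting Programs.** De Sa et al. [2, Theorem 1] give the same rates for two sides of equal size. Their general theorem on hierarchy width yields polynomial bounds, but not $O(n\log n)$. Shin et al. also describe results on hierarchical programs informally. These are not part of their Proposition A.2, and we do not treat them.

**Last Updates.** Conditioning on every coordinate having been replaced is an idea of Anari et al. [3, Lemma 22], applied to Gibbs sampling in [4]. Wang [5, Lemma 4.4] and Boban et al. [6, Section 8] reveal variables in order of last update, and the latter also use the entropy chain rule. Our Lemma 4.2 is a form of their observation. In those papers it provides a warm start, and a separate entropy-contraction inequality proves convergence. Our contribution is to show that, for Logical and Ratio voting programs, the relative entropy taken in the opposite direction is already $O(1)$ on average over the order. No such inequality is then needed.

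**Standard Techniques.** Averaging a chain rule over a random order is familiar from Radhakrishnan [8]. The use of reversibility to pass from time $T$ to time $2T$ follows Aldous and Diaconis [9], and the last step of Lemma 4.4 is Doeblin's argument. The lower bounds adapt the distinguishing-statistic and bottleneck methods [7, Chapter 7].

## 2. Voting Programs

### 2.1 Semantics

A voting program has a Boolean variable $Q$ and two disjoint sets of Boolean voters. Any subset of the variables may be fixed as evidence. Let $V$ be the set of non-evidence variables, with $n=|V|\ge2$, and let $U,D\subseteq V$ be the non-evidence Up and Down voters. From now on, "voter" means a member of $U\cup D$. For a *side* $A\in\{U,D\}$, let $e_A$ be the number of additional votes on that side that the evidence fixes to true.

A *world* is a vector $z\in\{0,1\}^V$. Write $|z_A|=\sum_{v\in A}z_v$, and let $\sigma=1$ if $Q$ is true and $\sigma=-1$ otherwise. The program defines the distribution $\pi(z)\propto e^{W(z)}$, where

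$$
W(z)=\sum_{v\in V}w_vz_v+\sigma\sum_{A\in\{U,D\}}w_A\,g(e_A+|z_A|)
$$

and $g$ is given in Figure 1. The weights $w_v,w_U,w_D$ are arbitrary numbers in $[-B,B]$ for a constant $B>0$. The proofs in [1] take $w_U=w$ and $w_D=-w$.

Let $\delta_A(k)=g(e_A+k+1)-g(e_A+k)$. For Linear, $\delta_A(k)=1$. For Logical and Ratio,

$$
0\le\delta_A(k)\le\frac1{k+1},\tag{1}
$$

and this is the only property of these two semantics that we use.

### 2.2 Gibbs Sampling

Let $s(a)=1/(1+e^{-a})$. This function is increasing and 1-Lipschitz, and we call $a$ the *log-odds* of the probability $s(a)$. In world $z$, the sampler picks a uniform $v\in V$ and resamples it, making it true with probability $s(h_v(z))$. Here $h_v(z)$ is the change in $W$ when $z_v$ goes from 0 to 1:

$$
h_v(z)=w_v+\sigma w_A\,\delta_A(|z_{A\setminus\{v\}}|)\quad(v\in A),\qquad
h_Q(z)=w_Q+2\sum_A w_A\,g(e_A+|z_A|).\tag{2}
$$

In every world, a voter receives each of its two values with probability at least

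$$p:=s(-2B).$$

We write $X(t)$ for the world after $t$ steps and $P$ for the transition matrix, which is reversible with respect to $\pi$. The *schedule* is the sequence of variables picked.

## 3. Convergence Results

**Definition 3.1.** Let $\|\mu-\nu\|_{\rm tv}=\max_E|\mu(E)-\nu(E)|$. Set

$$d(t)=\max_x\|P^t(x,\cdot)-\pi\|_{\rm tv},\qquad t_{\rm mix}(\varepsilon)=\min\{t:d(t)\le\varepsilon\}.$$

By convexity, $d(t)$ also bounds the distance from any random start.

| Semantics | $g(k)$ | Upper Bound | Lower Bound |
|---|---|---|---|
| Logical | $\mathbf 1_{k>0}$ | $O(n\log n)$ | $\Omega(n\log n)$ |
| Ratio | $\log(1+k)$ | $O(n\log n)$ | $\Omega(n\log n)$ |
| Linear | $k$ | $2^{O(n)}$ | $2^{\Omega(n)}$ |

*Figure 1: The three semantics and their rates. Constants depend on $B$, and in the lower bounds also on $\varepsilon$.*

**Proposition 3.2** (Shin et al. [1]). *For each semantics there is a function $\tau(n)$ obeying the upper bound in Figure 1 such that, for every voting program and every $\varepsilon>0$,*

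$$
d(t)\le\varepsilon\quad\text{whenever}\quad t\ge\tau(n)\log(1+1/\varepsilon).\tag{3}
$$

*For each semantics and each $\varepsilon\in(0,1)$, there are voting programs on which $t_{\rm mix}(\varepsilon)$ obeys the lower bound in Figure 1.*

The individual upper-bound theorems of [1] write $\log(1/\varepsilon)$ where their proposition has $\log(1+1/\varepsilon)$. The two forms are equivalent when $\varepsilon$ is bounded away from 1. Some such restriction is needed for the $\log(1/\varepsilon)$ form, because $d(1)\ge1-(n+1)2^{-n}$ when all weights are zero.

## 4. Proofs of Convergence Rates

We first prove three lemmas about revealing a world one variable at a time, and then deduce the bounds in Figure 1.

### 4.1 Revealing Variables in Order

**Definition 4.1** (Window). Let $\prec$ be a linear order on a set $R\subseteq V$. For $v\in R$ and a world $z$, the *window* $I_v(z)$ is the smallest interval containing

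$$\{h_v(y): y\text{ is a world with }y_u=z_u\text{ for all }u\prec v\}.$$

Let $r_v(z)$ be its length. A random world $X$ *fits* $\prec$ if, for each $v\in R$, the log-odds of $\Pr[X_v=1\mid (X_u)_{u\prec v}]$ lie in $I_v(X)$.

**Lemma 4.2** (Last Updates). *A world $Z\sim\pi$ fits every order. For a fixed start and a fixed schedule, the sampler's final world fits the order of last updates on the visited variables.*

*Proof.* For $Z$, the conditional probability in Definition 4.1 is the conditional average of $s(h_v(Z))$. For the sampler, it is the conditional average of $s(h_v(Y))$, where $Y$ is the world just before the last update of $v$. This is because every $u\prec v$ already has its final value in $Y$. In both cases we are averaging numbers in the interval $s(I_v)$. ∎

**Lemma 4.3** (Counting). *Suppose that $X$ fits an order on $R$. For a side $A$, list $A\cap R$ as $v_1\prec\dots\prec v_m$, and let $N_i=X_{v_1}+\dots+X_{v_i}$, with $N_0=0$. Then*

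$$
\sum_{i=0}^m\Pr[N_i=k]\le\frac1p\qquad\text{for every }k\ge0.\tag{4}
$$

*On each side, put $b_v=B/(1+N_{i-1})$ for $v=v_i$. Under Logical or Ratio semantics,*

$$
I_v(X)\subseteq[w_v-b_v,\,w_v+b_v]\qquad\text{and}\qquad
\mathbb E\sum_{v\in R\setminus\{Q\}}b_v^2\le\frac{4B^2}{p}.\tag{5}
$$

*Proof.* The events $\{N_i=k,\ X_{v_{i+1}}=1\}$ for $i<m$, together with $\{N_m=k\}$, are disjoint. The event with index $i$ has probability at least $p\Pr[N_i=k]$. This gives (4).

The inclusion in (5) follows from (1) and (2). By (4), each side contributes at most $(B^2/p)\sum_{k\ge0}(k+1)^{-2}\le2B^2/p$ to the expectation. ∎

**Lemma 4.4** (Narrow Windows Give Convergence). *Let $Z\sim\pi$, and let $\prec$ be an independent, uniformly random order on $V$. If*

$$
\mathbb E\sum_{v\in V}\min\{r_v(Z),\,r_v(Z)^2\}\le K,
$$

*then (3) holds with $\tau(n)=16e^{2K}T$, where $T=\lceil n\log 2n\rceil$.*

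*Proof.* Write $\mathrm{KL}(\nu\|\mu)=\sum_z\nu(z)\log(\nu(z)/\mu(z))$. Two coins with log-odds $a$ and $b$ satisfy

$$
\mathrm{KL}\big(\mathrm{Ber}(s(a))\,\|\,\mathrm{Ber}(s(b))\big)=\int_a^b\big(s(u)-s(a)\big)\,du\le\min\{|b-a|,|b-a|^2\}.
$$

Fix a start $x$ and a schedule $\alpha$ of length $T$ that visits every variable, and let $\mu_\alpha$ be the resulting law of $X(T)$. Factor both $\pi$ and $\mu_\alpha$ into conditional probabilities along the last-update order of $\alpha$. By Lemma 4.2, corresponding factors have log-odds in the same window. Taking logarithms and averaging over $Z$ gives

$$
\mathrm{KL}(\pi\|\mu_\alpha)\le\mathbb E_Z\sum_v\min\{r_v(Z),r_v(Z)^2\},
$$

with the windows taken in that order.

A random schedule misses some variable with probability at most $ne^{-T/n}\le\frac12$. Hence $P^T(x,\cdot)\ge\frac12\mathbb E_\alpha\mu_\alpha$, where $\alpha$ is uniform among the schedules that visit every variable. By symmetry, the last-update order of $\alpha$ is uniform. Concavity of the logarithm now gives

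$$
\mathrm{KL}(\pi\|P^T(x,\cdot))\le K+\log2\qquad\text{for every }x.
$$

By reversibility and Jensen's inequality $\mathbb E\xi\ge e^{\mathbb E\log\xi}$, for all worlds $x$ and $y$,

$$
\frac{P^{2T}(x,y)}{\pi(y)}=\mathbb E\left[\frac{P^T(x,Z)}{\pi(Z)}\cdot\frac{P^T(y,Z)}{\pi(Z)}\right]\ge\frac{e^{-2K}}4=:c.
$$

Thus $P^{2T}(x,\cdot)=c\pi+(1-c)M(x,\cdot)$ for a stochastic matrix $M$. Every $2T$ steps therefore shrink total variation distance by a factor $1-c$, and $d(t)\le e^{-c\lfloor t/(2T)\rfloor}$.

Finally, (3) is trivial for $\varepsilon\ge1$. For $\varepsilon<1$, we have $L:=\log(1+1/\varepsilon)>c$, so $t\ge4TL/c$ gives $d(t)\le e^{c-2L}\le e^{-L}<\varepsilon$. ∎

### 4.2 Logical and Ratio Semantics

**Theorem 4.5** (Upper Bound: Logical and Ratio). *Every voting program with Logical or Ratio semantics satisfies (3) with $\tau(n)=O(n\log n)$.*

*Proof.* We apply Lemma 4.4. By (5), the voters satisfy $\mathbb E\sum_{v\ne Q}r_v^2\le16B^2/p$.

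It remains to bound $\mathbb E\,r_Q$ when $Q$ is not evidence. Let $M_A$ be the number of voters in $A$ that precede $Q$ and are true in $Z$. A world that agrees with $Z$ before $Q$ has between $M_A$ and $|A|$ true voters in $A$. So (1) and (2) give

$$
\mathbb E\,r_Q\le2B\sum_A\ \sum_{k=0}^{|A|-1}\frac{\Pr[M_A\le k]}{k+1}.
$$

Condition on the relative order of $A$. The number $J$ of its members that precede $Q$ is uniform on $\{0,\dots,|A|\}$ and independent of $Z$, and $M_A=N_J$. By (4),

$$
\Pr[M_A\le k]\le\frac{k+1}{p\,(|A|+1)}.
$$

Hence $\mathbb E\,r_Q\le4B/p$, and Lemma 4.4 applies with the constant $K=(16B^2+4B)/p$. ∎

**Theorem 4.6** (Lower Bound: Logical and Ratio). *For each $\varepsilon\in(0,1)$ there is a constant $\lambda=\lambda(B,\varepsilon)$ such that every voting program with Logical or Ratio semantics has*

$$t_{\rm mix}(\varepsilon)\ge(n-1)\left(\tfrac12\log n-\lambda\right).$$

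*Proof.* Let $\theta_v=s(w_v)$. We distinguish the sampler from $\pi$ using the centered vote count $F(z)=\sum_{v\in U\cup D}(z_v-\theta_v)$. First, if $X$ fits an order on $R$, then

$$
\mathbb E\,\Big|\sum_{v\in R\setminus\{Q\}}(X_v-\theta_v)\Big|\le C\sqrt n,\qquad C:=1+2B/\sqrt p.\tag{6}
$$

To see this, let $q_v=\Pr[X_v=1\mid(X_u)_{u\prec v}]$. The terms $X_v-q_v$ are orthogonal and bounded by 1, so their sum contributes at most $\sqrt n$. Also $|q_v-\theta_v|\le b_v$, and $\mathbb E\sum b_v\le2B\sqrt{n/p}$ by (5) and Cauchy–Schwarz. This proves (6). In particular, $\mathbb E|F(Z)|\le C\sqrt n$ for $Z\sim\pi$.

Now start the sampler with every variable true. Let $G$ be the sum of $1-\theta_v$ over the voters not visited by time $t$. Its mean satisfies

$$a:=\mathbb EG\ge p(n-1)(1-1/n)^t.$$

The events that two given voters are unvisited are negatively correlated, since $1-2/n\le(1-1/n)^2$. Hence $\operatorname{Var}G\le n$. Conditioning on the schedule, Lemma 4.2 and (6) give $\mathbb E|F(X(t))-G|\le C\sqrt n$. Therefore $\mathbb E|F(X(t))-a|\le(C+1)\sqrt n$.

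Comparing the probabilities of $\{F>a/2\}$ under the two laws, by Markov's inequality, we get

$$d(t)\ge1-\frac{(4C+2)\sqrt n}{a}.$$

Since $1-1/n\ge e^{-1/(n-1)}$, any $t\le(n-1)(\frac12\log n-\lambda)$ has $a\ge\frac12pe^\lambda\sqrt n$. Then $d(t)\ge1-(8C+4)e^{-\lambda}/p$, which exceeds $\varepsilon$ for a large enough $\lambda$. ∎

### 4.3 Linear Semantics

**Theorem 4.7** (Upper Bound: Linear). *Every voting program with Linear semantics satisfies (3) with $\tau(n)=2^{O(n)}$.*

*Proof.* By (2), $r_v\le2B$ for each voter and $r_Q\le2Bn$. Apply Lemma 4.4 with $K=4Bn$. ∎

**Theorem 4.8** (Lower Bound: Linear). *Fix $w\in(0,B]$. Consider the Linear program with no evidence, $w_v=0$ for all $v\in V$, $w_U=w$, $w_D=-w$, and $|U|-|D|=j\ge0$. Then*

$$
d(t)\ge s(wj)-t\,e^{wj/2}\cosh(w/2)^{-(n-1)}.\tag{7}
$$

*Consequently, for each $\varepsilon\in(0,1)$ there are programs with $t_{\rm mix}(\varepsilon)=2^{\Omega(n)}$.*

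*Proof.* The sum of $e^W$ over the worlds with $\sigma=\pm1$ is

$$
\Lambda_\pm=(1+e^{\pm w})^{|U|}(1+e^{\mp w})^{|D|}=\big(2\cosh(w/2)\big)^{n-1}e^{\pm wj/2}.
$$

In particular, $\pi(Q\text{ is true})=s(wj)$.

Start the sampler from $\pi$ conditioned on $Q$ being false. The initial law is pointwise at most $e^W/\Lambda_-$. This function is a multiple of $\pi$, so the bound holds at all times. Fix a step and an assignment to the voters, and put $S=w(|z_U|-|z_D|)$. The probability that the voters have this assignment and the step changes $Q$ from false to true is at most

$$
\frac{e^{-S}}{\Lambda_-}\cdot\frac{e^S}{e^S+e^{-S}}\le\frac1{\Lambda_-}.
$$

Summing over the $2^{n-1}$ assignments and the $t$ steps shows that $Q$ is true at time $t$ with probability at most $t\,2^{n-1}/\Lambda_-$. This proves (7).

Given $\varepsilon<1$, choose an integer $j_0\ge0$ with $s(wj_0)>\varepsilon$. For $n\ge j_0+2$, take the $j\in\{j_0,j_0+1\}$ with the parity of $n-1$. Then (7) gives $t_{\rm mix}(\varepsilon)=\Omega(\cosh(w/2)^n)$. For $\varepsilon<\frac12$, the balanced program with $j=0$ already suffices. ∎

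Theorems 4.5–4.8 together prove Proposition 3.2.

## 5. Conclusion

We proved the convergence rates of voting programs by measuring how closely each variable's log-odds are determined by the variables revealed before it. Under the Logical and Ratio semantics, the effect of one more vote decays quickly enough to keep the total relative entropy bounded. The coupon-collector time then sets the rate of convergence, for any evidence, any bounded weights, and any division of the voters between the two sides.

## References

[1] J. Shin, S. Wu, F. Wang, C. De Sa, C. Zhang, and C. Ré. Incremental knowledge base construction using DeepDive. *PVLDB*, 8(11), 2015. Full version: arXiv:1502.00731.

[2] C. De Sa, C. Zhang, K. Olukotun, and C. Ré. Rapidly mixing Gibbs sampling for a class of factor graphs using hierarchy width. In *NIPS*, 2015. arXiv:1510.00756.

[3] N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant, and T.-D. Vuong. Log-concave polynomials IV: Approximate exchange, tight mixing times, and near-optimal sampling of forests. In *STOC*, 2021. arXiv:2004.07220.

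[4] N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong. Entropic independence I: Modified log-Sobolev inequalities for fractionally log-concave distributions and high-temperature Ising models. arXiv:2106.04105, 2021.

[5] S. Wang. Optimal mixing of Glauber dynamics for the Sherrington–Kirkpatrick model at $\beta<1/2$. arXiv:2608.22159, 2026.

[6] M. Boban, X. Chen, W. Feng, H. Guo, J. Liu, K. Liu, X. Yang, and X. Zhang. Optimal mixing of Glauber dynamics for multi-spin systems near the tree uniqueness threshold. arXiv:2612.26738, 2026.

[7] D. A. Levin and Y. Peres, with contributions by E. L. Wilmer. *Markov Chains and Mixing Times*. AMS, second edition, 2017.

[8] J. Radhakrishnan. An entropy proof of Bregman's theorem. *J. Combin. Theory Ser. A*, 77:161–164, 1997.

[9] D. Aldous and P. Diaconis. Strong uniform times and finite random walks. *Adv. in Appl. Math.*, 8:69–97, 1987.
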